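\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\begin{document}

\title{A Short Convergence Proof for the $(L_0,L_1)$-Frank--Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the $(L_0,L_1)$-Frank--Wolfe Algorithm}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the three convergence theorems of Vyguzov and Stonyakin for the \emph{$(L_0,L_1)$-Frank--Wolfe} algorithm. The known proof rests on an exponential upper bound for the objective, which comes from a differential inequality. We show that this bound is unnecessary. The steps are so short that the largest local smoothness constant $M$ along a step and its initial value $a$ satisfy $M\le a+M/2$. Each theorem then takes a few lines. The algorithm is unchanged, no assumption is added, and two of the three estimates become sharper.
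\end{abstract}

\section{Introduction}

The Frank--Wolfe method~\cite{frank1956,levitin1966} minimizes a convex function over a compact convex set by solving one linear problem per iteration. For an objective with a Lipschitz gradient, its rate is $O(1/k)$. The rate becomes linear if the set is strongly convex and the gradient stays away from zero~\cite{levitin1966}, or if the objective is strongly convex and the solution is interior~\cite{guelat1986} (see the survey~\cite{braun2022}).

The $(L_0,L_1)$-smoothness condition~\cite{zhang2019,zhang2020} allows the smoothness constant to grow with the gradient norm. Vyguzov and Stonyakin~\cite{vs2025} adapted the short step size to this class and obtained counterparts of all three rates. These are their main results, Theorems~1--3.

Their proof starts from an exponential upper bound of Chen et al.~\cite[Proposition~3.2]{chen2023}, which is derived by passing to a limit in Riemann sums and solving a differential inequality. The shortest derivation of such an exponential estimate that we know~\cite[Appendix~A.2]{rudomanov2026} still differentiates the gradient norm almost everywhere and applies Gr\"onwall's argument. The reduction to local Lipschitz smoothness in~\cite{li2023} also uses a Gr\"onwall-type lemma. After this bound, the analysis in~\cite{vs2025} quotes two scaling propositions, separates full and short steps in each theorem, and obtains the $O(1/k)$ rate by two inductions.

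For Lipschitz gradients, concise proofs are already available, and we borrow from them. The test point in~\eqref{eq:ball} below is the one used by Garber and Hazan~\cite[Lemma~1 and Section~4.2]{garber2015}. The passage from a quadratic bound to a decrease of the objective is classical. A recent account, which includes the interior case, is~\cite[Theorem~8 and Corollary~9]{richtarik2026}. Deriving rates from a single one-step quantity is in the spirit of~\cite{kerdreux2020,pena2021}.

Our contribution is to remove the differential inequality and the inductions. First, the length of a step is at most $1/(eL_1)$, whereas~\cite{vs2025} keeps only the bound $1/L_1$. With the extra factor, the growth of the gradient along the step can be absorbed into the left-hand side of a linear inequality. This device is familiar from elementary uniqueness proofs for differential equations~\cite[Chapter~5, Exercise~26]{rudin1976}. Both linear rates then follow by inserting a ball into one contraction inequality. Second, the error \emph{after} a step bounds the step size from below. The reciprocals of the errors therefore telescope, as they do for gradient descent~\cite{nesterov2018}, and this gives the $O(1/k)$ rate. The proofs use only basic calculus and first-order properties of convex functions. None of the cited results is needed.

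\section{Preliminaries}

Let $Q\subset\mathbb{R}^n$ be a compact convex set of diameter $D$, and let $f$ be convex and differentiable. The problem is
\begin{equation}
f^*=\min_{x\in Q}f(x),
\end{equation}
and $x^*$ denotes a solution. Vectors carry the Euclidean norm and matrices the operator norm. We write $B(z,\rho)$ for the closed ball with center $z$ and radius $\rho$.

\begin{definition}[\cite{zhang2019,zhang2020}]\label{def:smooth}
Let $L_0,L_1>0$ and $a(x)=L_0+L_1\|\nabla f(x)\|$. We call $f$ \emph{$(L_0,L_1)$-smooth} if it is twice differentiable with
\begin{equation}\label{eq:hess}
\|\nabla^2f(x)\|\le a(x)\quad\text{for all }x,
\end{equation}
or if
\begin{equation}\label{eq:first}
\|\nabla f(y)-\nabla f(x)\|\le a(x)\|y-x\|\quad\text{whenever }L_1\|y-x\|\le1.
\end{equation}
\end{definition}

Both versions appear in~\cite{vs2025}. The first does not imply the second with the same constants (take $f(x)=\exp(x)$ and $L_1=1$), so we treat them together. In either version $\nabla f$ is continuous, and
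\begin{equation}\label{eq:segment}
\|\nabla f(y)-\nabla f(x)\|\le\|y-x\|\max_{z\in[x,y]}a(z)\quad\text{whenever }L_1\|y-x\|\le1.
\end{equation}
Under~\eqref{eq:hess} this is the mean value inequality, and under~\eqref{eq:first} it holds because $x\in[x,y]$. We use nothing else about smoothness. In particular, our proofs also cover the symmetric class of~\cite[Definition~3.1]{chen2023} with exponent one, which is defined by~\eqref{eq:segment} without the restriction on $\|y-x\|$.

Table~\ref{tab:compare} shows what replaces each part of the original argument.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{|p{3cm}|p{4.3cm}|p{4cm}|}
\hline
\textbf{Task} & \textbf{Proof in~\cite{vs2025}} & \textbf{This paper}\\ \hline
Growth of the gradient along a step & Exponential bound quoted from~\cite{chen2023} & The inequality $M\le a_k+M/2$\\ \hline
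Geometry of $Q$ & Two quoted scaling propositions & One test point, see~\eqref{eq:ball}\\ \hline
Linear rates & Separate treatment of full and short steps in each theorem & Two substitutions into~\eqref{eq:contraction}\\ \hline
$O(1/k)$ rate & A recurrence lemma, proved by induction, and a second induction & One telescoping sum\\ \hline
\end{tabular}
\end{table}

\begin{definition}
The \emph{Frank--Wolfe gap} at $x\in Q$ is $G(x)=\max_{s\in Q}\nabla f(x)^\top(x-s)$.
\end{definition}

Taking $s=x^*$ and using convexity gives
\begin{equation}\label{eq:gap}
G(x)\ge\nabla f(x)^\top(x-x^*)\ge f(x)-f^*.
\end{equation}
If $B(z,\rho)\subseteq Q$ and $\nabla f(x)\ne0$, taking $s=z-\rho\nabla f(x)/\|\nabla f(x)\|$ gives
\begin{equation}\label{eq:ball}
G(x)\ge\nabla f(x)^\top(x-z)+\rho\|\nabla f(x)\|.
\end{equation}

\section{Analysis of the $(L_0,L_1)$-FW Algorithm}

Algorithm~\ref{alg:fw} is the method of~\cite{vs2025}, with names given to the intermediate quantities. Here $e$ is Euler's number, and $G_k=G(x_k)$.

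\begin{algorithm}
\caption{$(L_0,L_1)$-Frank--Wolfe Algorithm of~\cite{vs2025}}
\label{alg:fw}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in Q$ and the constants $L_0,L_1$
\For{$k=0,1,\dots$}
\State $g_k\gets\nabla f(x_k)$, \quad $a_k\gets L_0+L_1\|g_k\|$
\State choose $s_k\in\operatorname*{argmin}_{s\in Q}g_k^\top s$
\State $d_k\gets s_k-x_k$, \quad $G_k\gets-g_k^\top d_k$, \quad $b_k\gets e\,a_k\|d_k\|^2$
\State $\alpha_k\gets\min\{1,\,G_k/b_k\}$ \quad (with $\alpha_k=0$ if $d_k=0$)
\State $x_{k+1}\gets x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $h_k=f(x_k)-f^*$. At an optimal iterate $G_k=0$, so the method stays there and all later estimates are trivial. We therefore consider only iterates with $h_k>0$. For these, \eqref{eq:gap} gives $G_k\ge h_k>0$, so $g_k$, $d_k$ and $\alpha_k$ are nonzero.

The following lemma is the only place where smoothness enters.

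\begin{lemma}[Descent Lemma]\label{lem:descent}
If $f$ is convex and $(L_0,L_1)$-smooth and $h_k>0$, then
\begin{equation}\label{eq:descent}
h_{k+1}\le h_k-\alpha_kG_k+\tfrac12\alpha_k^2b_k\le h_k-\tfrac12\alpha_kG_k.
\end{equation}
Consequently,
\begin{equation}\label{eq:contraction}
h_{k+1}\le h_k\max\left\{\frac12,\,1-\theta_k\right\},\qquad
\theta_k=\frac{G_k^2}{2b_kh_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\alpha_k\|d_k\|$ be the length of the step. The step-size rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:length}
e\,a_k\ell^2=\alpha_k^2b_k\le\alpha_kG_k\le\|g_k\|\ell.
\end{equation}
Since $L_1\|g_k\|\le a_k$, it follows that $L_1\ell\le1/e\le1/2$.

Let $M$ be the maximum of the continuous function $a$ on $[x_k,x_{k+1}]$. By~\eqref{eq:segment},
\begin{equation}\label{eq:lip}
\|\nabla f(y)-g_k\|\le M\|y-x_k\|\quad\text{for all }y\in[x_k,x_{k+1}].
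\end{equation}
At a point $y$ where the maximum is attained, this yields
\[
M=L_0+L_1\|\nabla f(y)\|\le a_k+L_1M\ell\le a_k+M/2.
\]
Hence $M\le2a_k\le e\,a_k$. Now~\eqref{eq:lip} gives
\[
h_{k+1}-h_k+\alpha_kG_k
=\int_0^{\alpha_k}\bigl(\nabla f(x_k+td_k)-g_k\bigr)^\top d_k\,dt
\le\tfrac12e\,a_k\ell^2,
\]
and~\eqref{eq:descent} follows from~\eqref{eq:length}. Finally,
$\alpha_kG_k=\min\{G_k,\,G_k^2/b_k\}\ge h_k\min\{1,\,2\theta_k\}$,
which gives~\eqref{eq:contraction}. \qed
\end{proof}

The linear rates of~\cite{vs2025} distinguish two kinds of iterations. Call iteration $j$ \emph{steep} if $L_0\le L_1\|g_j\|$, and \emph{flat} otherwise. Then
\begin{equation}\label{eq:regimes}
a_j\le2L_1\|g_j\|\quad\text{if $j$ is steep},\qquad
a_j\le2L_0\quad\text{if $j$ is flat}.
\end{equation}
Below, $T$ and $K$ count the steep and the flat iterations among $0,\dots,k$.

\subsection{Linear convergence on strongly convex sets}

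For the first rate, we apply~\eqref{eq:ball} to a ball around the midpoint of $[x_j,s_j]$.

\begin{definition}[Strongly convex sets~\cite{levitin1966}]
The set $Q$ is \emph{strongly convex} with constant $\lambda>0$ if
$B\bigl((x+y)/2,\,\lambda\|x-y\|^2\bigr)\subseteq Q$ for all $x,y\in Q$.
\end{definition}

\begin{theorem}\label{th:set}
Suppose that $f$ is convex and $(L_0,L_1)$-smooth, $Q$ is strongly convex with constant $\lambda$, and $\|\nabla f(x_j)\|\ge c>0$ for $j=0,\dots,k$. Then the iterates of Algorithm~\ref{alg:fw} obey
\[
h_{k+1}\le h_0
\max\left\{\frac12,\,1-\frac{\lambda}{2eL_1}\right\}^{T}
\max\left\{\frac12,\,1-\frac{\lambda c}{2eL_0}\right\}^{K}.
\]
\end{theorem}

\begin{proof}
With $z=(x_j+s_j)/2$ and $\rho=\lambda\|d_j\|^2$, inequality~\eqref{eq:ball} reads
$G_j\ge G_j/2+\lambda\|d_j\|^2\|g_j\|$. Since $G_j\ge h_j$,
\[
\theta_j\ge\frac{G_j}{2b_j}\ge\frac{\lambda\|g_j\|}{e\,a_j}.
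\]
By~\eqref{eq:regimes}, this is at least $\lambda/(2eL_1)$ for steep $j$ and at least $\lambda c/(2eL_0)$ for flat $j$. Apply~\eqref{eq:contraction} for $j=0,\dots,k$. \qed
\end{proof}

This is the estimate of~\cite[Theorem~1]{vs2025}, with the same constants.

\subsection{Linear convergence under the PL condition with $x^*\in\mathrm{Int}(Q)$}

For the second rate, we apply~\eqref{eq:ball} to a ball around the solution.

\begin{definition}[Polyak--\L{}ojasiewicz condition~\cite{polyak1963}]
The \emph{PL condition} holds with constant $\mu>0$ if $\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)$ for all $x\in Q$.
\end{definition}

\begin{theorem}\label{th:pl}
Suppose that $f$ is convex and $(L_0,L_1)$-smooth, the PL condition holds with constant $\mu$, and $B(x^*,r)\subseteq Q$ for some $r>0$. Then the iterates of Algorithm~\ref{alg:fw} obey
\[
h_{k+1}\le h_0
\max\left\{\frac12,\,1-\frac{r}{eL_1D^2}\right\}^{T}
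\max\left\{\frac12,\,1-\frac{r^2\mu}{2eL_0D^2}\right\}^{K}.
\]
\end{theorem}

\begin{proof}
With $z=x^*$ and $\rho=r$, inequalities~\eqref{eq:ball} and~\eqref{eq:gap} give $G_j\ge h_j+r\|g_j\|$. Hence $G_j^2\ge4r\|g_j\|h_j$, and also $G_j^2\ge r^2\|g_j\|^2\ge2r^2\mu h_j$. Since $b_j\le e\,a_jD^2$,
\[
\theta_j\ge\frac{\max\{2r\|g_j\|,\,r^2\mu\}}{e\,a_jD^2}.
\]
By~\eqref{eq:regimes}, this is at least $r/(eL_1D^2)$ for steep $j$ and at least $r^2\mu/(2eL_0D^2)$ for flat $j$. Apply~\eqref{eq:contraction} for $j=0,\dots,k$. \qed
\end{proof}

This implies~\cite[Theorem~2]{vs2025}, which has the smaller quantity $r/(4eL_1D^2)$ in place of $r/(eL_1D^2)$.

\section{Sublinear rate in the general convex case}

Without further assumptions on $f$ or $Q$, Lemma~\ref{lem:descent} gives the following estimate.

\begin{theorem}\label{th:convex}
Suppose that $f$ is convex and $(L_0,L_1)$-smooth. Then, for all $k\ge1$, the iterates of Algorithm~\ref{alg:fw} obey
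\[
h_k\le2eD^2\left(\frac4{a_0}+\sum_{j=1}^{k-1}\frac1{a_j}\right)^{-1}
\le\frac{2eD^2\bigl(L_0+L_1\max_{j<k}\|\nabla f(x_j)\|\bigr)}{k+3}.
\]
\end{theorem}

\begin{proof}
We may assume that $h_0,\dots,h_k>0$. The step-size rule gives the identity $(1-\alpha_j)(G_j-\alpha_jb_j)=0$. Together with $h_j\le G_j$, it turns the first inequality of~\eqref{eq:descent} into
\[
h_{j+1}\le(1-\alpha_j)G_j+\tfrac12\alpha_j^2b_j=\alpha_j\bigl(1-\tfrac12\alpha_j\bigr)b_j.
\]
In particular, $h_1\le b_0/2$ and $\alpha_j\ge h_{j+1}/b_j$. Using~\eqref{eq:descent} once more,
\[
h_j-h_{j+1}\ge\frac{\alpha_jG_j}{2}\ge\frac{h_jh_{j+1}}{2b_j},
\qquad\text{so}\qquad
\frac1{h_{j+1}}-\frac1{h_j}\ge\frac1{2b_j}.
\]
Sum over $j=1,\dots,k-1$ and add $1/h_1\ge4/(2b_0)$. Since $b_j\le e\,a_jD^2$, this gives the first bound. The second follows on replacing each $a_j$ by $\max_{i<k}a_i$. \qed
\end{proof}

The second bound is the statement of~\cite[Theorem~3]{vs2025}. The first has a weighted harmonic mean of the $a_j$ in place of their maximum, so a few large early gradients do not affect its asymptotic constant. Rates in terms of averaged local constants are also known for backtracking variants~\cite{pedregosa2020}.

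\section{Conclusion}

All three convergence theorems for the $(L_0,L_1)$-FW algorithm follow from one elementary descent lemma. The linear rates correspond to two choices of a ball inside $Q$, and the sublinear rate to a telescoping sum.

The proof also clarifies the role of the number $e$ in the step size. In~\cite{vs2025} it comes from the exponential upper bound, while here we used only that $e\ge2$. Lemma~\ref{lem:descent} and Theorems~\ref{th:set}--\ref{th:convex} therefore remain true if $e$ is replaced by $2$ both in Algorithm~\ref{alg:fw} and in the estimates.

\end{document}
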